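# Private Synthetic Control Needs a Quasi-Polynomial History to Match Known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rho, Cummings and Misra introduced differentially private synthetic control and found that privacy inflates their error bound by a factor $O(1/\epsilon)$. We ask how accurate any private algorithm can be in a favorable case of their model: periods are i.i.d., donor noise is small, and none of the $n$ donors has weight above $2/n$. Error $\tilde O(1/n)$ is then attainable privately if the weights are known, and non-privately from polynomially many pre-intervention periods if they are not. We prove that no polynomial history suffices for a private algorithm with unknown weights. For fixed $\epsilon$ and $a$ and small $\delta$, a history of $n^a$ periods forces error $\tilde\Omega(n^{-1+1/(2a)})$, even without noise. For fixed $\epsilon$ and small fixed $\delta$, the history needed for error $\tilde O(1/n)$ has length $n^{\Theta(\log(1/\delta)/\epsilon)}$, so the privacy parameters appear in the exponent. For $\delta=1/\mathrm{poly}(n)$ the length is quasi-polynomial, and for forecast windows of logarithmic length we determine its exponent up to a factor $O(\log\log n)$.

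## 1 Introduction

Synthetic control predicts a target time series by a weighted average of donor series, with weights fitted before an intervention [AG03]. When donors are people, the prediction should not reveal any one donor's series. Rho, Cummings and Misra [RCM23] formalized this requirement using differential privacy. They emphasized that the regression is *vertical*: its samples are time periods, while the protected individuals are its features.

One might expect privacy to be cheap when all weights are of order $1/n$. Periods are not protected, so a long history should identify the weights. The prediction is then an average, and noise of order $1/(n\epsilon)$ hides each donor. We show that this reasoning fails for every polynomial history length. A few donors can control the forecast far beyond their total weight, through their effect on the weights fitted to everyone else.

### 1.1 Our Contributions

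Our main result is a lower bound for all private algorithms (Theorem 3.1). We construct exactly linear panels with about $n^r$ types of period. For each type, $r$ donors can be rewritten so that the target moves by about $n^{-1+1/(2r)}$ on that type and does not move on any other. The rewritten panel is again exactly linear, with weights at most $2/n$.

We complement this with an algorithm that attains error $\tilde O(1/n)$ from a sufficiently long history (Theorem 3.4). Together, the results give the following bounds on the history length needed for that error (Corollary 3.6). Here $\epsilon$ is fixed and $H$ is the length of the forecast window.

| Setting | Necessary | Sufficient |
|---|---|---|
| No privacy | | $Hn^5$ |
| Small fixed $\delta$, $H=1$ | $n^{\Omega(\log(1/\delta)/\epsilon)}$ | $n^{O(\log(1/\delta)/\epsilon)}$ |
| $\delta=n^{-\Theta(1)}$, $H=\lceil\ln n\rceil$ | $n^{\Omega(\log n/\log\log n)}$ | $n^{O(\log n)}$ |
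| $0\le\delta\le1/n$, $H=1$ | $n^{\Omega(\sqrt{\log n})}$ | $n^{O(\log n)}$ |

For shorter histories, we show that capped ridge regression has error $O(n^{-1/2})$ from $n^2$ periods (Theorem 3.5). Thus the $O(n/\epsilon)$ bound of [RCM23] can be replaced by a vanishing one in this setting, but no polynomial history brings it down to the known-weights rate.

### 1.2 Related Work

**Synthetic Control.** Non-private analyses include [ASS18, Hir21], and [SDSY22] compares vertical and horizontal regression. The closest work is [RCM23]. Its lower bound concerns the sensitivity of ridge coefficients, so it does not constrain the error of other algorithms. We know of no published superpolynomial lower bound on the history needed for private synthetic control.

**Private Evaluation of Black-Box Functions.** Kohli and Laskowski [KL23], Linder, Raskhodnikova, Smith and Steinke [LRSS25], and Steinke and Steinke [SS25] privatize a function by evaluating it after deleting small sets of records. Our release step adapts their approach, which builds on propose-test-release [DL09]. The latter two papers prove *query* lower bounds of the form $n^{\Omega(\log(1/\delta)/\epsilon)}$ for black-box functions. Our bound has the same form, but it counts *samples* for an explicit linear problem and allows unlimited computation. Its final step is a packing argument in the style of [HT10].

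**Misspecified Regression.** Deleting donors makes a linear model slightly misspecified. Nearly orthogonal features are known to amplify misspecification [DKWY20, LSW20], and one level of our construction uses that idea. Iterating it across scales was suggested by Bourgain's theorem that the uniform approximation function of $L_p$ is not polynomial [Bou92]; we do not use that theorem. Our learning step is a variant of disagreement-based regression [ACK24].

## 2 Model and Preliminaries

### 2.1 Our Model

There are $n$ donors and $T$ periods, of which the first $T_0$ precede the intervention. Let $H=T-T_0$ and $T_0=SH$, so that time consists of $S+1$ *windows* of length $H$. As in [RCM23], the donor matrix and the target are
$$X=M+Z\in\mathbb R^{n\times T},\qquad y=m+z\in\mathbb R^T,\qquad m=M^\top f.$$
We write $x_t$ for column $t$ of $X$ and make three assumptions.

1. The windows of $M$ are i.i.d. from an unknown distribution $P$ on $[-\frac12,\frac12]^{n\times H}$.
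2. The unknown weights satisfy $0\le f_i\le 2/n$ and $\sum_i f_i=1$.
3. $M,Z,z$ are independent. The entries of $Z$ are i.i.d. with mean zero in $[-s,s]$, where $s\le\frac12$. The entries of $z$ are i.i.d. with mean zero in $[-\frac12,\frac12]$. Both noise laws are known, and either noise may be zero.

For $H=1$ the columns are i.i.d., as in the closed-form analysis of [RCM23, Section 5.2]. Larger $H$ permits dependence within a window.

An *instance* is a pair $(P,f)$. An algorithm receives $X$ and $y_{pre}$ and outputs $\hat y\in\mathbb R^H$. We use the error measure of [RCM23],
$$\mathrm{RMSE}(\hat y)=H^{-1/2}\,\mathbb E\|\hat y-m_{post}\|_2 .$$
The notation $\tilde O$ and $\tilde\Omega$ hides powers of $\ln n$.

### 2.2 Differential Privacy

Inputs have entries in $[-1,1]$. Two inputs are *neighbors* if they share $y_{pre}$ and their donor matrices differ in at most one row.

**Definition 2.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors and all events $E$,
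$$\Pr[\mathcal A(X,y_{pre})\in E]\le e^\epsilon\Pr[\mathcal A(X',y_{pre})\in E]+\delta .$$

Applying the definition $r$ times gives *group privacy*: for matrices that differ in $r$ rows, the inequality holds with $e^{r\epsilon}$ and $\delta re^{r\epsilon}$ in place of $e^\epsilon$ and $\delta$.

Let $\mathcal R(S)$ be the infimum, over $(\epsilon,\delta)$-DP algorithms, of the worst-case RMSE over instances. We take $\delta\le\frac12$ and write $\kappa=\ln(1/\delta)/\epsilon$, with $\kappa=\infty$ when $\delta=0$.

### 2.3 Two Benchmarks

If $f$ is known, one can add Laplace noise of scale $4H/(n\epsilon)$ to each coordinate of $X_{post}^\top f$. This is $(\epsilon,0)$-DP and has RMSE $O(H/(n\epsilon)+s/\sqrt n)$.

If privacy is not required, $S=n^5$ windows give RMSE $O(1/n+s\sqrt{\ln n/n})$ with unknown $f$. This is Lemma 6.1 with $r=0$.

For fixed $\epsilon$, no history allows a private algorithm to beat order $1/n$. Take uniform weights and independent uniform signals $\pm\frac12$. Negating one donor's final window then gives an equally likely neighbor whose target differs by $1/n$ in every post-intervention period.

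## 3 Lower Bound and Algorithms for Private Synthetic Control

### 3.1 Lower Bound for All Private Algorithms

**Theorem 3.1.** *Let $r,q$ be positive integers such that*
$$Q=\Big\lfloor\frac n{2r}\Big\rfloor\ge1,\qquad B=\Big\lfloor\frac n{4Hq^r}\Big\rfloor\ge1,\qquad S\le\frac{BQ^r}8,\qquad \delta re^{r\epsilon}\le\frac18 .$$
*Then, for every choice of the noise laws,*
$$\mathcal R(S)\ \ge\ \frac{\sqrt q\;e^{-r\epsilon/H}}{500\,n\,r\ln n}.$$

The proof is in Section 4. Taking $q$ of order $n^{1/r}$ gives the following (Appendix A).

**Corollary 3.2.** *Fix $\epsilon>0$ and an integer $a\ge1$. If $H=1$, $\delta\le e^{-a\epsilon}/(8a)$ and $T_0\le n^a$, then*
$$\mathcal R(T_0)=\Omega_{a,\epsilon}\big(n^{-1+1/(2a)}/\ln n\big).$$

**Remark 3.3.** For fixed $\epsilon$, this bound exceeds the benchmarks only when donor noise is small. For smaller $\epsilon$ the separation survives constant noise. Let $n=N^2$, $\epsilon=1/N$, $\delta=0$ and $H=1$. In the hard instances for $N$ donors, copy each signal row $N$ times and divide its weight equally among the copies.

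The proof now changes $rN$ rows, at total privacy cost $r$, so Corollary 3.2 holds with $(N,1)$ in place of $(n,\epsilon)$. Hence $T_0\le n^a$ forces error $\tilde\Omega(n^{-1/2+1/(8a)})$, while both benchmarks are $\tilde O(n^{-1/2})$. These signal matrices have rank at most $\sqrt n$.

### 3.2 DPSC via Donor Deletion $DPSC_{del}$

Our first algorithm forms a forecast without each set of $r$ donors, and then privately releases a value on which these forecasts agree. Set
$$K=\lceil2\kappa\rceil,\qquad r=\min\Big\{\Big\lceil\frac{4H\ln n}\epsilon\Big\rceil,\ 4K+2\Big\},\tag{1}$$
$$\eta=\frac{2r+1}n+2s\sqrt{\frac{(r+8)\ln n}n}.\tag{2}$$

**Algorithm 1** ($DPSC_{del}$).

*Step 1: Learn without each set of $r$ donors.* Keep only $n^{r+5}$ pre-intervention windows. For $w,w'\in\mathbb R^n$, define
$$\sigma_t(w,w')=\operatorname{sign}\big((w-w')^\top x_t\big)\,\mathbf 1\big[|(w-w')^\top x_t|>4\eta\big],$$
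$$W(w,w')=\sum_{t\le T_0}\sigma_t(w,w')\Big(\tfrac12(w+w')^\top x_t-y_t\Big).$$
For each $R\subseteq[n]$ of size $r$, let $\mathcal G_R$ be the set of vectors in $\{0,1/n^2,\dots,2n/n^2\}^n$ that vanish on $R$. Breaking ties in a fixed order, compute
$$\hat w_R=\arg\min_{w\in\mathcal G_R}\max_{w'\in\mathcal G_R}W(w,w'),\qquad F_R=X_{post}^\top\hat w_R .$$

*Step 2: Release a forecast.* Say that $A\subseteq[n]$ *certifies* $v\in[-1,1]^H$ if $\|F_R-v\|_\infty\le10\eta$ for every $R\supseteq A$ of size $r$. Sets of size greater than $r$ certify every $v$ vacuously. Let $c_X(v)$ be the least size of a set that certifies $v$.

- If $r=\lceil4H\ln n/\epsilon\rceil$, output $v\in[-1,1]^H$ with density proportional to $e^{-\epsilon c_X(v)/2}$.
- Otherwise, let $v_X$ be the lexicographically first minimizer of $c_X$. Draw $\nu\in\{0,\dots,2K\}$ with $\Pr[\nu=j]\propto e^{-\epsilon|j-K|/2}$. If $c_X(v_X)\le\nu$, output $v_X$ plus independent Laplace noise of scale $40\eta H/\epsilon$ in each coordinate. If not, output $0$.

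**Theorem 3.4.** *Let $n\ge20$, $H\le n$, $r<n$ and $S\ge n^{r+5}$. Then $DPSC_{del}$ is $(\epsilon,\delta)$-DP and has RMSE $O\big((1+H/\epsilon)\eta\big)$.*

Privacy is proved in Section 5 and accuracy in Section 6. The algorithm establishes a statistical bound and is not computationally efficient.

### 3.3 DPSC via Capped Ridge Regression $DPSC_{cap}$

For $H=1$, a single convex program gives a weaker guarantee from a short history.

**Algorithm 2** ($DPSC_{cap}$). Let $\lambda=1/(n\epsilon)+T_0^{-1/2}$ and compute
$$\hat f=\arg\min_{w\in[0,2/n]^n}\ \frac1{T_0}\|y_{pre}-X_{pre}^\top w\|_2^2+\lambda n\|w\|_2^2 .$$
Output $\hat f^\top x_T$ plus Laplace noise of scale $(4+2/\sqrt\lambda)/(n\epsilon)$.

**Theorem 3.5.** *$DPSC_{cap}$ is $(\epsilon,0)$-DP. If $n\epsilon\ge1$, its RMSE is $O\big(T_0^{-1/4}+(n\epsilon)^{-1/2}+s/\sqrt n\big)$.*

The proof is in Appendix B.

### 3.4 Cost of Privacy in Pre-Intervention Periods

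**Corollary 3.6.** *Fix $\epsilon>0$ and $\beta\ge4$. Suppose $s\le n^{-1/2}$ and $H\le\lceil\ln n\rceil$, and let $S^*$ be the least $S$ with $\mathcal R(S)\le(\ln n)^\beta/n$. There are absolute constants $c,C>0$ such that, for all $\delta\le\delta_0(\epsilon)$ and $n\ge n_0(\epsilon,\beta)$,*
$$c\min\Big\{\kappa,\ \sqrt{\frac{H\ln n}\epsilon},\ \frac{\ln n}{\beta\ln\ln n}\Big\}\ \le\ \log_nS^*\ \le\ C\min\Big\{\kappa,\ \frac{H\ln n}\epsilon\Big\}.$$
*In particular, $S^*=n^{\Theta(\ln(1/\delta)/\epsilon)}$ whenever $e^{-\sqrt{\epsilon\ln n}}\le\delta\le\delta_0(\epsilon)$.*

This gives the private rows of the table in Section 1.1. The proof is in Appendix A.

## 4 Proof of the Lower Bound

We prove Theorem 3.1 in three steps. We first write the identity kernel as a low-rank kernel plus $r$ small corrections. We then realize the low-rank kernel through unknown weights and each correction through one donor. Finally, we apply group privacy.

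### 4.1 A telescoping identity

Let $\theta=2\sqrt{\ln n/q}$. Choose $\phi_1,\dots,\phi_Q\in\{\pm q^{-1/2}\}^q$ with $|\langle\phi_a,\phi_{a'}\rangle|\le\theta$ for all $a\ne a'$. Such vectors exist: with random signs, each pair fails with probability at most $2n^{-2}$ by Hoeffding's inequality, and there are at most $n^2/8$ pairs. Define
$$D(a,a')=\langle\phi_a,\phi_{a'}\rangle-\mathbf 1[a=a'].$$
Then $|D(a,a')|\le\theta$ for all $a,a'$.

Let $e_1,\dots,e_Q$ be the standard basis of $\mathbb R^Q$, and let $k=q^r$. For $u\in[Q]^r$ and $\ell\in[r]$, define the unit vectors
$$\psi_0(u)=\phi_{u_1}\otimes\cdots\otimes\phi_{u_r}\in\{\pm k^{-1/2}\}^k,$$
$$\psi_\ell(u)=e_{u_1}\otimes\cdots\otimes e_{u_{\ell-1}}\otimes\phi_{u_{\ell+1}}\otimes\cdots\otimes\phi_{u_r}.$$
An empty tensor product is the scalar $1$.

**Lemma 4.1.** *For all $u,u'\in[Q]^r$,*
$$\langle\psi_0(u),\psi_0(u')\rangle-\sum_{\ell=1}^rD(u_\ell,u'_\ell)\langle\psi_\ell(u),\psi_\ell(u')\rangle=\mathbf 1[u=u'].$$

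*Proof.* Let $J_\ell=\prod_{j\le\ell}\mathbf 1[u_j=u'_j]\prod_{j>\ell}\langle\phi_{u_j},\phi_{u'_j}\rangle$. The first term is $J_0$, the $\ell$-th summand is $J_{\ell-1}-J_\ell$, and the right side is $J_r$. ∎

### 4.2 The hard instances

Each window has a *type* $(b,u)$, drawn uniformly from $[B]\times[Q]^r$. Set
$$L=\sqrt{8r\ln n},\qquad \tau=\frac1{2\theta L}=\frac{\sqrt q}{\sqrt{128r}\,\ln n}.$$

The instance is indexed by a standard Gaussian vector $g$. For each $(b,h)\in[B]\times[H]$, this vector has one block $g_0^{b,h}\in\mathbb R^k$. It also has one block $g_{\ell,a}^{b,h}$, of the same dimension as $\psi_\ell$, for each $(\ell,a)\in[r]\times[Q]$. We specify the donors' signals at position $h$ of a window of type $(b,u)$.

- **Paired donors.** For each $(b',h',j)\in[B]\times[H]\times[k]$ there are two donors, one for each sign. Their signals and weights are, respectively,
$$\pm\tfrac12\sqrt k\,\psi_0(u)_j\,\mathbf 1[(b,h)=(b',h')]\qquad\text{and}\qquad\frac1n\Big(1\pm\frac\tau{\sqrt k}\,(g_0^{b',h'})_j\Big).$$
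- **Correcting donors.** For each $(\ell,a)\in[r]\times[Q]$ there is one donor, with weight $1/n$ and signal
$$-\tau D(u_\ell,a)\,\langle g_{\ell,a}^{b,h},\psi_\ell(u)\rangle .$$
- **Remaining donors.** These have signal $0$ and weight $1/n$.

The first two groups contain $2BHk+rQ\le n$ donors, and the weights sum to $1$. The target signal is therefore
$$m_g(b,u,h)=\frac\tau n\Big(\langle g_0^{b,h},\psi_0(u)\rangle-\sum_{\ell,a}D(u_\ell,a)\langle g_{\ell,a}^{b,h},\psi_\ell(u)\rangle\Big).\tag{3}$$

Call $g$ *valid* if all the numbers $(g_0^{b,h})_j$ and $\langle g_{\ell,a}^{b,h},\psi_\ell(u)\rangle$ lie in $[-L,L]$.

**Lemma 4.2.** *Every valid $g$ defines an instance, and $\Pr[g\text{ is valid}]\ge15/16$.*

*Proof.* Paired signals lie in $\{0,\pm\frac12\}$. For valid $g$, correcting signals have magnitude at most $\tau\theta L=\frac12$. All weights lie in $[0,2/n]$, because $\tau L/\sqrt k=\sqrt{q/k}\,/(4\sqrt{\ln n})\le1$.

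Since $\psi_\ell(u)$ does not depend on $u_\ell$, validity involves at most $BHk+BH\cdot rQ\cdot Q^{r-1}\le n^{r+1}/2$ standard Gaussian variables. Each leaves $[-L,L]$ with probability at most $2n^{-4r}$. The failure probability is thus at most $n^{1-3r}$. This is at most $1/16$, because $B\ge1$ implies $n\ge4$. ∎

Fix a type $\omega=(b^*,u^*)$. For $h\in[H]$, let $d_h$ be the vector with the same blocks as $g$ that equals $\psi_0(u^*)$ in block $g_0^{b^*,h}$, equals $\psi_\ell(u^*)$ in block $g_{\ell,u^*_\ell}^{b^*,h}$ for each $\ell\in[r]$, and is zero elsewhere. The vectors $d_1,\dots,d_H$ are orthogonal, and each has norm $\sqrt{r+1}$.

**Lemma 4.3.** *Adding $\sum_h\xi_hd_h$ to $g$ changes the signals of at most $r$ donors. It adds $(\tau/n)\xi$ to the target on windows of type $\omega$, and leaves the target unchanged on all other types.*

*Proof.* The signals of paired donors do not depend on $g$; only their weights do. Among correcting donors, only $(1,u_1^*),\dots,(r,u_r^*)$ are affected. By (3) and Lemma 4.1, $m_g(b,u,h)$ changes by $(\tau/n)\,\xi_h\,\mathbf 1[b=b^*]\,\mathbf 1[u=u^*]$. ∎

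### 4.3 Applying group privacy

*Proof of Theorem 3.1.* Let $\mathcal A$ be $(\epsilon,\delta)$-DP. Set
$$\gamma=\frac{e^{-r\epsilon/H}}{14},\qquad \rho=\frac{\tau\gamma}{n\sqrt{r+1}}\ \ge\ \frac{\sqrt q\,e^{-r\epsilon/H}}{224\,n\,r\ln n}.$$
Say that $\mathcal A$ *succeeds* if $\|\hat y-m_{post}\|_2\le\rho\sqrt H$. Draw $g$, the window types and the noise independently. We bound the probability that $g$ is valid and $\mathcal A$ succeeds.

The type $\omega$ of the final window occurs before the intervention with probability at most $S/(BQ^r)\le1/8$. Condition on a sequence of types in which it does not, and on the noise. Write $g=g^\perp+\sum_h\xi_hd_h$, with $g^\perp$ orthogonal to every $d_h$. Then $\xi\sim\mathcal N(0,I_H/(r+1))$ is independent of $g^\perp$. Condition on $g^\perp$ as well.

By Lemma 4.3, $y_{pre}$ is now fixed, and $m_{post}=m^0+(\tau/n)\xi$ for a fixed vector $m^0$. The donor matrices $X(\xi)$ agree outside a fixed set of $r$ rows.

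If no $\xi$ makes $g$ valid, the conditional probability is zero. Otherwise fix such a value $\xi_0$, and let $Y=\mathcal A(X(\xi_0),y_{pre})$, which is independent of $\xi$. Apply group privacy to $X(\xi)$ and $X(\xi_0)$ for each valid $\xi$, and integrate over $\xi$. Conditionally,
$$\Pr[g\text{ valid},\ \mathcal A\text{ succeeds}]\le e^{r\epsilon}\Pr\Big[\big\|Y-m^0-\tfrac\tau n\xi\big\|_2\le\rho\sqrt H\Big]+\frac18 .\tag{4}$$

Given $Y$, the event on the right places the standard Gaussian vector $\sqrt{r+1}\,\xi$ in a ball of radius $\gamma\sqrt H$. Its density is at most $(2\pi)^{-H/2}$, and the unit ball in $\mathbb R^H$ has volume at most $(2\pi e/H)^{H/2}$. The event therefore has probability at most $(\sqrt e\,\gamma)^H\le e^{-r\epsilon}/8$. So (4) is at most $1/4$.

Removing the conditioning gives $\Pr[g\text{ valid},\ \mathcal A\text{ succeeds}]\le3/8$. By Lemma 4.2, there is a valid $g$ on which $\mathcal A$ succeeds with probability at most $(3/8)/(15/16)<1/2$. On that instance its RMSE is at least $\rho/2$. ∎

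## 5 Privacy Guarantees of $DPSC_{del}$

Privacy uses only one property of Step 1: the forecast $F_R$ does not depend on the rows in $R$.

**Lemma 5.1.** *Let $X,X'$ be neighbors, and let $v,v'\in[-1,1]^H$.*

*(i) $|c_X(v)-c_{X'}(v)|\le1$.*

*(ii) If $c_X(v)+c_{X'}(v')<r$, then $\|v-v'\|_\infty\le20\eta$.*

*Proof.* Let $i$ be the changed row. If $A$ certifies $v$ for one input, then $A\cup\{i\}$ certifies $v$ for the other. This gives (i).

For (ii), take smallest certificates $A$ and $A'$. Some set $R$ of size $r$ contains $A\cup A'\cup\{i\}$. The forecast $F_R$ is the same on both inputs and is within $10\eta$ of both $v$ and $v'$. ∎

By (i), the first branch of Step 2 is an exponential mechanism with sensitivity $1$, so it is $(\epsilon,0)$-DP [MT07].

For the second branch, let $\pi$ and $\pi'$ be the probabilities of passing the test on $X$ and $X'$. By (i), the minima of $c_X$ and $c_{X'}$ differ by at most $1$. Consecutive atoms of $\nu$ have probabilities within a factor $e^{\epsilon/2}$, and each endpoint has probability at most $e^{-\epsilon K/2}\le\delta$. Hence
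$$\pi\le e^{\epsilon/2}\pi'+\delta_1,\qquad 1-\pi\le e^{\epsilon/2}(1-\pi')+\delta_2,$$
with $\delta_1,\delta_2\in[0,\delta]$. One of $\delta_1,\delta_2$ can be taken to be zero, since either $\pi\le\pi'$ or $1-\pi\le1-\pi'$.

Let $\mu$ and $\mu'$ be the laws of $v_X$ and $v_{X'}$ after adding the Laplace noise. If $\pi>0$, then $c_X(v_X)\le2K$ and $c_{X'}(v_{X'})\le2K+1$. Since $r=4K+2$, part (ii) gives $\|v_X-v_{X'}\|_1\le20\eta H$, and so $\mu\le e^{\epsilon/2}\mu'$. Thus, for every event $E$,
$$\pi\mu(E)+(1-\pi)\mathbf 1[0\in E]\le e^\epsilon\Big(\pi'\mu'(E)+(1-\pi')\mathbf 1[0\in E]\Big)+\delta .$$
This also holds when $\pi=0$, because the first term vanishes. The privacy claim of Theorem 3.4 follows.

## 6 Accuracy Guarantees of $DPSC_{del}$

### 6.1 Accuracy after every deletion

**Lemma 6.1.** *Let $n\ge20$, $H\le n$, $0\le r<n$ and $S=n^{r+5}$, and define $\eta$ by (2). With probability at least $1-4/n$, every $R$ of size $r$ satisfies $\|F_R-m_{post}\|_\infty\le5\eta$.*

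*Proof.* Obtain $w_R^*\in\mathcal G_R$ by rounding $f$ down to the grid and zeroing the coordinates in $R$. Then $\|w_R^*-f\|_1\le(2r+1)/n$.

For $w\in\mathcal G_R$, let $N_R(w)=\sum_{t\le T_0}|\sigma_t(w,w_R^*)|$. Let $p_R(w)$ be the probability that a fresh window contains a period with $\sigma_t(w,w_R^*)\ne0$. Put $\Lambda=3n\ln n$. The number of pairs $(R,w)$ is at most $n^r(2n+1)^n\le e^\Lambda/n$.

Each of the following four events fails with probability at most $1/n$.

(a) *For all $R$ and $t\le T$, we have $|w_R^{*\top}x_t-m_t|\le\eta$.* Since $\|f\|_2^2\le2/n$, Hoeffding's inequality shows that $|f^\top x_t-m_t|$ exceeds the second term of (2) with probability at most $2n^{-r-8}$. There are $T\le2n^{r+6}$ periods.

(b) *For all $(R,w)$, we have $\sum_{t\le T_0}\sigma_t(w,w_R^*)z_t\le\eta N_R(w)/2+\Lambda/(4\eta)$.* Conditionally on $X$, Hoeffding's lemma gives $\mathbb E\exp(4\eta\sum_t\sigma_tz_t)\le\exp(2\eta^2N_R(w))$. By Markov's inequality, each pair fails with probability at most $e^{-\Lambda}$.

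(c) *Whenever $p_R(w)>n^{-r-1}$, we have $N_R(w)>n^4/2$.* The number of pre-intervention windows with a nonzero $\sigma_t(w,w_R^*)$ is binomial with mean above $n^4$. By Chernoff's bound, each pair fails with probability at most $e^{-n^4/8}\le e^{-\Lambda}$.

(d) *For every $R$ with $p_R(\hat w_R)\le n^{-r-1}$, we have $\sigma_t(\hat w_R,w_R^*)=0$ for all $t>T_0$.* The final window is independent of the vectors $\hat w_R$, and there are at most $n^r$ sets $R$.

Suppose all four events hold. We have
$$\tfrac12(w+w_R^*)^\top x_t-y_t=\tfrac12(w-w_R^*)^\top x_t+(w_R^{*\top}x_t-m_t)-z_t .$$
Multiply by $\sigma_t(w,w_R^*)$ and sum over $t\le T_0$. By (a) and (b),
$$W(w,w_R^*)\ge\frac\eta2N_R(w)-\frac\Lambda{4\eta}\qquad\text{for all }w\in\mathcal G_R.\tag{5}$$
Since $W$ is antisymmetric, (5) gives $\max_wW(w_R^*,w)\le\Lambda/(4\eta)$. The definition of $\hat w_R$ then gives $W(\hat w_R,w_R^*)\le\Lambda/(4\eta)$. Using (5) again, with $\eta\ge1/n$,
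$$N_R(\hat w_R)\le\Lambda/\eta^2\le3n^3\ln n\le n^4/2 .$$
By (c) and (d), $|(\hat w_R-w_R^*)^\top x_t|\le4\eta$ for all $t>T_0$. Combining this with (a) proves the lemma. ∎

### 6.2 Accuracy of the released forecast

On the event of Lemma 6.1, the triangle inequality gives
$$c_X(v)=0\ \text{ if }\|v-m_{post}\|_\infty\le5\eta,\qquad c_X(v)=r+1\ \text{ if }\|v-m_{post}\|_\infty>15\eta .$$

In the first branch, the points within $\ell_\infty$ distance $1/n$ of $m_{post}$ have score $0$ and fill a fraction $n^{-H}$ of the cube. The output is therefore more than $15\eta$ from $m_{post}$ with probability at most $n^He^{-\epsilon r/2}\le1/n$.

In the second branch, $c_X(v_X)=0$. The test always passes, and $\|v_X-m_{post}\|_\infty\le15\eta$. The Laplace noise adds $O(\eta H/\epsilon)$ to the RMSE.

In both branches, the output before any Laplace noise lies in $[-1,1]^H$. The failure events thus add $O(1/n)=O(\eta)$ to the RMSE. This completes the proof of Theorem 3.4. ∎

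## 7 Conclusion

Small weights and an exact linear fit do not make synthetic control cheap to privatize. To match the accuracy available with known weights, a private algorithm needs a history whose length has $\log(1/\delta)/\epsilon$ in the exponent for fixed privacy parameters. For $\delta\le1/n$, that length is quasi-polynomial.

Some gaps remain. For $H=1$, fixed $\epsilon$, $\delta=0$ and $T_0=n^a$ with integer $a\ge2$, we place the optimal error between $\tilde\Omega(n^{-1+1/(2a)})$ and $O(n^{-1/2})$ without determining its exponent. For $H=1$ and $\delta\le1/n$, we place $\log_nS^*$ only between order $\sqrt{\log n}$ and order $\log n$. Our bounds are also worst-case over $P$, and do not apply when the signal rank is bounded by a constant.

## Appendix A: Omitted Proofs for the Corollaries

*Proof of Corollary 3.2.* Take $r=a$ and $q=\lfloor n^{1/a}/(128a)\rfloor$. For large $n$ we have $q\ge1$, $Q\ge n/(4a)$ and $B\ge(128a)^a/4\ge8(4a)^a$. Hence $BQ^a/8\ge n^a$, and Theorem 3.1 applies. ∎

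*Proof of Corollary 3.6.* Choose $\delta_0$ so that $\kappa\ge2$ and $\kappa\sqrt\delta\le1/4$ whenever $0<\delta\le\delta_0$.

For the upper bound, the value of $r$ in (1) satisfies $r+5\le C\min\{\kappa,H\ln n/\epsilon\}$ and $r=O_\epsilon(\ln^2n)$. Since $s\le n^{-1/2}$, Theorem 3.4 gives RMSE $O_\epsilon(\ln^3n/n)$. This is below $(\ln n)^\beta/n$ for large $n$.

For the lower bound, take
$$r=\Big\lfloor\min\Big\{\frac\kappa2,\ \sqrt{\frac{H\ln n}{16\epsilon}},\ \frac{\ln n}{16\beta\ln\ln n}\Big\}\Big\rfloor,\qquad q=\lfloor n^{1/(2r)}\rfloor .$$
For large $n$ we have $1\le r\le\ln n$, $B\ge8$ and $Q\ge\sqrt n$. If $\delta>0$, then $\delta re^{r\epsilon}\le\kappa\sqrt\delta/2\le1/8$. So Theorem 3.1 applies to every $S\le n^{r/2}$.

The choice of $r$ gives $r\epsilon/H\le\ln n/(16r)$. Since $q\ge n^{1/(2r)}/2$,
$$\sqrt q\,e^{-r\epsilon/H}\ge\frac1{\sqrt2}\exp\Big(\frac{3\ln n}{16r}\Big)\ge\frac{(\ln n)^{3\beta}}{\sqrt2}.$$
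Thus $\mathcal R(S)\ge(\ln n)^{3\beta-2}/(500\sqrt2\,n)$, which exceeds $(\ln n)^\beta/n$ for large $n$. Hence $S^*>n^{r/2}$.

If $\delta\ge e^{-\sqrt{\epsilon\ln n}}$, then $\kappa\le\sqrt{\ln n/\epsilon}$, so $\kappa$ attains both minima in the corollary for large $n$. ∎

## Appendix B: Omitted Proof for $DPSC_{cap}$

*Privacy.* Let neighbors differ in row $i$, with minimizers $\hat f$ and $\hat f'$. Once coordinate $i$ is fixed, $\hat f_{-i}$ solves the same box-constrained problem on the other donors, with response $\tilde y_t=y_t-\hat f_iX_{i,t}$. The same holds for $\hat f'_{-i}$, with a response $\tilde y'$ satisfying $\|\tilde y-\tilde y'\|_\infty\le4/n$.

Let $d=\hat f_{-i}-\hat f'_{-i}$ and $\alpha=X_{-i,pre}^\top d$. Adding the two first-order optimality conditions gives
$$\lambda n\|d\|_2^2\le\frac{\langle\tilde y-\tilde y',\alpha\rangle-\|\alpha\|_2^2}{T_0}\le\frac{\|\tilde y-\tilde y'\|_2^2}{4T_0}\le\frac4{n^2}.$$
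Hence $\|d\|_1\le2/(n\sqrt\lambda)$. Donor $i$'s own contribution to the forecast changes by at most $4/n$. The forecast therefore has sensitivity at most $(4+2/\sqrt\lambda)/n$, and the Laplace mechanism is $(\epsilon,0)$-DP.

*Accuracy.* We use the stability argument of [BE02]. In the variable $\sqrt n\,w$, each squared loss is $6$-Lipschitz on the box, and the objective is $2\lambda$-strongly convex. Replacing one period moves the minimizer by at most $6/(\lambda T_0)$, and so changes any loss by at most $36/(\lambda T_0)$. Because periods are i.i.d., the expected test loss exceeds the expected training loss by at most this amount.

The training loss of $\hat f$ exceeds that of $f$ by at most $\lambda n\|f\|_2^2\le2\lambda$. The expected loss of $f$ is at most $2s^2/n+\operatorname{Var}(z_T)$. Subtracting $\operatorname{Var}(z_T)$ gives
$$\mathbb E(\hat f^\top x_T-m_T)^2\le\frac{2s^2}n+2\lambda+\frac{36}{\lambda T_0}=O\Big(\frac{s^2}n+\lambda\Big).$$
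For $n\epsilon\ge1$ the Laplace noise has scale $O((n\epsilon)^{-1/2})$, which proves Theorem 3.5. ∎
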